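# SBS: Shifted Block Shadows and the Logarithmic Cost of Sliding in Variational Shadow Quantum Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational shadow quantum learning (VSQL) extracts features by sliding a trainable $k$-qubit circuit along a chain, and it measures the input again whenever the circuit changes. In this paper, we ask how many copies of the input are needed to measure it once and choose the circuit and the window afterwards. An unknown circuit alone costs a factor $2^k$, and an unknown window alone costs a factor $k$. The existing sliding scheme pays the product $k2^k$. We show that the optimal cost is $\Theta(2^k\log k)$. The upper bound is attained by Shifted Block Shadows (SBS), which use Clifford circuits of depth $O(\log k)$ and work for every input state and every bounded observable on a window. The lower bound holds for all adaptive single-copy measurements. It follows from a new uncertainty relation: once the statistically atypical Pauli strings are discarded, the remaining strings contribute only $O(1/\log k)$ to the purity of an average window, in every state.

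## 1 Introduction

Copies of quantum data are a basic resource in quantum machine learning, since each measurement consumes one. Classical shadows (Huang, Kueng, and Preskill 2020) economize on this resource by producing a record from which observables can be estimated later. In particular, one record can serve the whole training process of a variational circuit (Basheer et al. 2022).

This paper concerns the VSQL classifier of Li, Song, and Wang (2021). Its features come from one *shadow circuit* on $k$ qubits, applied in turn to every window of $k$ consecutive qubits. Although inspired by classical shadows, VSQL uses fresh copies for each window and each parameter value. A reusable record has to serve all circuits on all windows. The circuits are what makes a single window expensive, with a cost of order $2^k$. Sliding adds a second difficulty, because overlapping translates of one observable may anticommute. How much does sliding add to the cost of a classical shadow?

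The known estimates suggest a factor $k$. Wu et al. (2024) measure random Clifford bases on randomly shifted blocks of $k$ qubits and obtain $k2^k$. For shallow shadows (Akhtar, Hu, and You 2023; Bertoni et al. 2024), the mean-field analysis of Ippoliti et al. (2023) also predicts $k2^k$ at the best depth. A smaller exponential base is possible for the special Pauli strings that have no identity factor, and there too shifted $k$-qubit blocks pay a factor $k$ (Wu et al. 2024; Nie et al. 2026). On the other side, the best lower bound we know is $\Omega(2^k)$, which comes from a single window (Chen et al. 2021). Chen, Gong, and Ye (2024) reduce the estimation of any set of Pauli strings to a minimax problem, but its value for sliding windows appears not to have been determined.

**Contributions.** We determine the cost up to an absolute constant for all chain lengths and window widths; see Table 1. First, we give a protocol whose overhead for sliding is logarithmic. Block measurements are an established tool (McGinley and Fava 2022; Ippoliti 2023; Cho and Kim 2025), and for Pauli observables our bound is a short step from their known block formula. General shadow circuits need a variance bound that does not lose a constant factor per block, which we prove. Second, and mainly, we prove that no single-copy protocol removes the logarithm. The usual argument with a uniformly random Pauli string cannot show this, and we develop an uncertainty relation for overlapping windows in its place. Finally, we obtain the order of the fractional chromatic number of the anticommutation graph of geometrically local Pauli strings on a chain.

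| | Window known in advance | Window chosen afterwards |
|---|---|---|
| Circuit known in advance | $1$ | $M$ (Proposition 5) |
| Circuit chosen afterwards | $2^k$ | $\mathbf{2^k\log(2M)}$ (Theorem 4) |

*Table 1: Worst-case number of copies, up to constants, in units of $\epsilon^{-2}\log(1/\delta)$. Here $M=\min\{k,n-k+1\}$, so $M=k$ on chains of length $n\ge 2k-1$. The first column is known.*

## 2 Method

### Preliminaries and notations

The qubits are numbered $1,\dots,n$. The windows are $W_g=\{g,\dots,g+k-1\}$ for $1\le g\le n-k+1$, and
$$M:=\min\{k,\;n-k+1\}$$
is the largest number of windows that share a qubit. A shadow circuit is a $k$-qubit unitary $U$. Its *shadow features* on a state $\rho$ are
$$o_g(\rho;U)=\operatorname{Tr}\big(\rho_{W_g}\,U^\dagger X^{\otimes k}U\big),$$
where $\rho_{W_g}$ is the reduced state on $W_g$.

A Pauli string is a tensor product of the matrices $\mathbb I,X,Y,Z$. Every non-identity string on $k$ qubits equals $U^\dagger X^{\otimes k}U$ for some Clifford circuit $U$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm, taken on the qubits where the operator is defined. For a possibly unnormalized vector $\phi$, we put $\langle A\rangle_\phi=\langle\phi|A|\phi\rangle$. The symbol $\log$ means $\log_2$, and all implied constants are absolute.

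**Definition 1.** An *$(\epsilon,\delta)$-sliding shadow* measures $T$ copies of an unknown $n$-qubit state $\rho$ one at a time and keeps only classical information. Each measurement may be any $n$-qubit POVM and may depend on earlier outcomes. Afterwards it receives $(U,g)$ and outputs a number. For every fixed $(\rho,U,g)$, this number must be within $\epsilon$ of $o_g(\rho;U)$ with probability at least $1-\delta$.

### Sketch of our method

We cut the chain into blocks and measure each block in a random Clifford basis. The cuts repeat with period $k$, so a window that begins at a cut also ends at one. Blocks of logarithmic length are already almost as efficient as a single block covering the window. They also provide so many cuts that a given window is aligned with probability of order $1/\log(2M)$.

Precisely, let $s=\lceil 2\log(4M)\rceil$. Every window begins at one of the residues $1,\dots,M$ modulo $k$. Call a set of residues *separated* if any two of them have cyclic distance at least $s$ in $\mathbb Z_k$. Each residue conflicts with at most $2s-2$ others, so a greedy procedure colors $1,\dots,M$ with $2s-1$ colors such that each color class is separated. Enlarge the class of color $a$ to a maximal separated set $\mathcal C_a\subseteq\{1,\dots,M\}$.

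> **Algorithm 1: Shifted block shadows (SBS)**
>
> *Measurement, for each copy of $\rho$:*
> 1. Draw a color $a$ uniformly from the $2s-1$ colors.
> 2. Cut the chain before each qubit whose index belongs to $\mathcal C_a$ modulo $k$.
> 3. Measure each block $j$ in an independent random Clifford basis. Record $a$ and the observed rank-one projectors $\varphi_j$.
>
> *Prediction, for an observable $O$ on $W_g$:*
>
> 4. If $a$ is the color of $g$, then $W_g$ is a union of blocks, of dimensions $d_j$. Set
> $$\hat o=(2s-1)\operatorname{Tr}\Big[O\bigotimes_{j\subseteq W_g}\big((d_j+1)\varphi_j-\mathbb I\big)\Big].$$
> Otherwise set $\hat o=0$.
> 5. Output a median of means of the values $\hat o$.

When $M=k$, maximality of $\mathcal C_a$ makes every block shorter than $2s$. A Clifford unitary on $b$ qubits has nearest-neighbor depth $O(b)$ (Bravyi and Maslov 2021), so SBS then has depth $O(\log k)$.

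## 3 Theoretical Performance Analysis

### Variance of SBS

**Theorem 2.** *For every state $\rho$, every window $W_g$, and every Hermitian $O$ on $W_g$ with $\|O\|\le1$,*
$$\mathbb E\,\hat o=\operatorname{Tr}(\rho_{W_g}O),\qquad \mathbb E\,\hat o^2\le 36\cdot 2^k\log(2M).$$

All proofs are given in the Supplementary Material. During training, the parameters depend on the record. This is covered by a uniform version of the bound.

**Corollary 2.1.** *Let $U(\boldsymbol\theta)$ consist of fixed gates and $p\ge1$ Pauli rotations, and let $0<\epsilon,\delta\le1/2$. With*
$$O\big(2^k\log(2M)\,\epsilon^{-2}\,[\,p\log(2p/\epsilon)+\log(n/\delta)\,]\big)$$
*copies, one SBS record yields, with probability at least $1-\delta$, an $\epsilon$-accurate estimate of $o_g(\rho;U(\boldsymbol\theta))$ for all $g$ and all $\boldsymbol\theta$ simultaneously.*

### Uncertainty relation for sliding windows

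To prove a lower bound, one looks for a distribution of Pauli strings under which $\operatorname{Tr}(\sigma P)^2$ is small on average for every state $\sigma$. The standard choice is uniform and uses the identity
$$2^{-k}\sum_{P\text{ on }W_g}\operatorname{Tr}(\sigma P)^2=\operatorname{Tr}\sigma_{W_g}^2\le1. \tag{1}$$
Averaging (1) over the windows gains nothing, because a pure product state attains equality on all of them. However, the state $|0\cdots0\rangle$ does so through strings in which about half of the letters are identities, whereas a random string has a quarter. The following theorem shows that every state with many nearly pure windows must rely on atypical strings.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $n\ge k\ge1$, there are sets $\mathcal T_g$ of non-identity Pauli strings on $W_g$, for $1\le g\le M$, such that $|\mathcal T_g|\ge4^k/2$ and every $n$-qubit state $\sigma$ satisfies*
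$$\frac1M\sum_{g=1}^M 2^{-k}\sum_{P\in\mathcal T_g}\operatorname{Tr}(\sigma P)^2\le\frac{C}{\log(2M)}. \tag{2}$$

The set $\mathcal T_g$ consists of the strings whose local statistics look random, and its density tends to $1$ as $M$ grows.

The idea of the proof is as follows. If a window contributes substantially to (2) in a pure state, then a low-rank projector on its *complement* captures much of that state. Multiplying this projector by an observable on a slightly shifted window gives an operator with a gap of identities between the two left endpoints. Typical strings have few such gaps. A stopping-time argument turns this into an $O(1)$ bound on the total contribution of about $\log M$ consecutive windows. Very short gaps are too common for this argument. We treat them by conditioning the state on measurements made to the left of the windows.

**Corollary 3.1.** *Join two non-identity Pauli strings, each supported in some window, if they anticommute. The resulting graph has fractional chromatic number $\Theta(2^k\log(2M))$.*

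### Number of copies

The two theorems give our main result.

**Theorem 4.** *For all $n\ge k\ge1$, $0<\epsilon\le1/6$ and $0<\delta\le1/8$, the least number of copies used by an $(\epsilon,\delta)$-sliding shadow is*
$$\Theta\!\left(\frac{2^k\log(2M)\log(1/\delta)}{\epsilon^2}\right).$$
*The lower bound holds even if only Clifford shadow circuits are queried.*

Thus no entangling or adaptive single-copy measurement improves on SBS by more than a constant factor. For comparison, the following elementary fact shows that sliding does cost the full factor $M$ when the circuit is fixed.

**Proposition 5.** *Suppose that $U$ is revealed before the measurements and only $g$ is revealed afterwards. For the same ranges of $\epsilon$ and $\delta$, the optimal number of copies for the worst $U$ is $\Theta(M\epsilon^{-2}\log(1/\delta))$.*

## 4 Numerical Examples

For Clifford shadow circuits, the saving can be evaluated in closed form, so no simulation is involved. Take equal blocks whose length $b$ divides $k$, shift them uniformly, and use only the aligned copies, with weight $b$. A block on which a Pauli string is nontrivial contributes a factor $2^b+1$ to the second moment, and any other block contributes $1$. The worst second moment is therefore
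$$2^k\cdot b\,(1+2^{-b})^{k/b}.$$

| Window width $k$ | 8 | 16 | 30 | 60 |
|---|---|---|---|---|
| Overhead with $b=k$ | 8.03 | 16.00 | 30.00 | 60.00 |
| Short block length $b$ | 4 | 4 | 5 | 6 |
| Overhead with short blocks | **4.52** | **5.10** | **6.01** | **7.01** |

*Table 2: Worst second moment for Pauli observables, divided by $2^k$.*

## 5 Discussions

We have shown that a reusable single-copy record of the VSQL features costs $\Theta(\log(2M))$ times as much as a record of one window. The constant in Theorem 3 is very large and we have not tried to optimize it, so the lower bound is an asymptotic statement. Finding the sharp constant is a natural next step. It would also be interesting to treat patches that slide on a two-dimensional lattice, where one step exposes a whole row of qubits, and measurements that act jointly on several copies.

## References

- Akhtar, A. A.; Hu, H.-Y.; and You, Y.-Z. 2023. Scalable and flexible classical shadow tomography with tensor networks. *Quantum* 7: 1026.
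- Basheer, A.; Feng, Y.; Ferrie, C.; and Li, S. 2022. Alternating layered variational quantum circuits can be classically optimized efficiently using classical shadows. arXiv:2208.11623.
- Bertoni, C.; Haferkamp, J.; Hinsche, M.; Ioannou, M.; Eisert, J.; and Pashayan, H. 2024. Shallow shadows: Expectation estimation using low-depth random Clifford circuits. *Phys. Rev. Lett.* 133: 020602.
- Bravyi, S.; and Maslov, D. 2021. Hadamard-free circuits expose the structure of the Clifford group. *IEEE Trans. Inf. Theory* 67: 4546.
- Bretagnolle, J.; and Huber, C. 1979. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* 47: 119.
- Chen, S.; Cotler, J.; Huang, H.-Y.; and Li, J. 2021. Exponential separations between learning with and without quantum memory. *FOCS*.
- Chen, S.; Gong, W.; and Ye, Q. 2024. Optimal tradeoffs for estimating Pauli observables. arXiv:2404.19105.
- Cho, G.; and Kim, D. 2025. Shallow randomized measurement in noisy quantum devices. arXiv:2504.15698.
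- Cuculescu, I. 1971. Martingales on von Neumann algebras. *J. Multivariate Anal.* 1: 17.
- Erdős, P.; and Szekeres, G. 1935. A combinatorial problem in geometry. *Compositio Math.* 2: 463.
- Fendley, P. 2019. Free fermions in disguise. *J. Phys. A* 52: 335002.
- Gross, D.; Nezami, S.; and Walter, M. 2021. Schur–Weyl duality for the Clifford group with applications. *Commun. Math. Phys.* 385: 1325.
- Huang, H.-Y.; Kueng, R.; and Preskill, J. 2020. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16: 1050.
- Ippoliti, M. 2023. Classical shadows based on locally-entangled measurements. arXiv:2305.10723.
- Ippoliti, M.; Li, Y.; Rakovszky, T.; and Khemani, V. 2023. Operator relaxation and the optimal depth of classical shadows. *Phys. Rev. Lett.* 130: 230403.
- Li, G.; Song, Z.; and Wang, X. 2021. VSQL: Variational shadow quantum learning for classification. *AAAI*. arXiv:2012.08288.
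- McGinley, M.; and Fava, M. 2022. Shadow tomography from emergent state designs in analog quantum simulators. arXiv:2212.02543.
- Nie, X.; Zhang, T.; Wu, Y.; and Chen, L. 2026. Exact Clifford optimality for two-sided locally randomized classical shadows. arXiv:2610.04621.
- Webb, Z. 2016. The Clifford group forms a unitary 3-design. *Quantum Inf. Comput.* 16: 1379.
- Wu, Y.; Wang, C.; Yao, J.; Zhai, H.; You, Y.-Z.; and Zhang, P. 2024. Contractive unitary and classical shadow tomography. arXiv:2412.01850.
- Zhu, H. 2017. Multiqubit Clifford groups are unitary 3-designs. *Phys. Rev. A* 96: 062336.

---

# Supplementary Material

This supplement contains:

* the proofs of Theorem 2 and Corollary 2.1;
* the proof of Theorem 3, divided into a construction, three lemmas and a conclusion;
* the proofs of Corollary 3.1, Theorem 4 and Proposition 5.

## Proof details

### Proof of Theorem 2

We first bound the second moment on an aligned window.

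**Lemma S1.** *Divide a register in the state $\rho$ into blocks of dimensions $d_j$, and measure the blocks in independent random Clifford bases. Let $\hat\rho=\bigotimes_j((d_j+1)\varphi_j-\mathbb I)$. Then $\mathbb E\hat\rho=\rho$, and every Hermitian $O$ with $\|O\|\le1$ satisfies*
$$\mathbb E\,[\operatorname{Tr}(O\hat\rho)]^2\le\prod_j\big(d_j+4\sqrt{d_j}\big).$$

*Proof.* On one block, the measurement is the POVM with density $d\varphi$ relative to the uniform distribution on stabilizer states. The Clifford group is a 3-design (Webb 2016; Zhu 2017). So for $r\le3$, the uniform average of $\varphi^{\otimes r}$ is the sum of all permutations of the $r$ factors, divided by $d(d+1)\cdots(d+r-1)$.

The cases $r\le2$ give $\mathbb E\hat\rho=\rho$. Using also $r=3$, the second moment equals $\operatorname{Tr}[\rho\,(\bigotimes_jB_j)(O,O)]$, where the bilinear map of one block is
$$B(G,H)=\beta(G,H)\,\mathbb I+\frac{d+1}{d+2}(GH+HG)-\frac{d}{d+2}\big(G\,\mathcal E(H)+\mathcal E(G)\,H\big).$$
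Here
$$\mathcal E(G)=\frac{\operatorname{Tr}G}{d}\,\mathbb I,\qquad \beta(G,H)=\frac{(d+1)\operatorname{Tr}GH-\operatorname{Tr}G\operatorname{Tr}H}{d+2}.$$
The form $\beta$ is diagonal in the Pauli basis, with $0\le\beta(P,P)\le d$.

Expand the tensor product by choosing one of the five summands on each block. For a given term, let $S_0$ be the blocks with $\beta$, let $S_2$ be the blocks with $HG$, and let $S_1$ be the rest. Denote their total dimensions by $D_0,D_2,D_1$, respectively. Absorb the maps $\mathcal E$ into the two arguments, which gives Hermitian operators $G,H$ of norm at most $1$.

Write $G=\sum_PP\otimes G_P$ over the Pauli strings on $S_0$, and likewise for $H$. Then
$$\sum_PG_P^2=D_0^{-1}\operatorname{Tr}_{S_0}G^2\preceq\mathbb I,\qquad \sum_PH_P^2\preceq\mathbb I. \tag{S1}$$
The term acts trivially on $S_0$, so it suffices to bound its expectation in a unit vector $u$ on $S_1S_2$. This expectation has modulus at most $D_0\sum_P|\langle G_P\star H_P\rangle_u|$, where $\star$ multiplies in the given order on $S_1$ and in the reverse order on $S_2$.

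With indices $i,j,l$ for $S_1$ and $a,b,c$ for $S_2$,
$$\langle G_P\star H_P\rangle_u=\sum_{a,b,c,l}\Big(\sum_i\bar u_{ia}(G_P)_{ic,lb}\Big)\Big(\sum_j(H_P)_{la,jc}\,u_{jb}\Big).$$
Let $\omega$ be the marginal of $u$ on $S_1$. By Cauchy–Schwarz,
$$|\langle G_P\star H_P\rangle_u|^2\le\operatorname{Tr}[(\omega\otimes\mathbb I)G_P^2]\;\operatorname{Tr}[(\omega\otimes\mathbb I)H_P^2].$$
A second application of Cauchy–Schwarz, with (S1), gives $\sum_P|\langle G_P\star H_P\rangle_u|\le D_2$. Exchanging $S_1$ with $S_2$ and $G$ with $H$ gives the bound $D_1$ as well. Hence the term is at most $D_0\sqrt{D_1D_2}$. Summing over all terms proves the lemma. ∎

Now consider Algorithm 1. The color of $g$ is drawn with probability $1/(2s-1)$. By Lemma S1, $\hat o$ is unbiased and
$$\mathbb E\,\hat o^2\le(2s-1)\,2^k\prod_{j\subseteq W_g}\big(1+4d_j^{-1/2}\big).$$
If $W_g$ is a single block, the product is at most $1+4/\sqrt2<4$. Otherwise it consists of at most $M$ blocks, each of length at least $s$, and the product is at most $\exp(4M2^{-s/2})\le e<4$. Finally, $2s-1\le4\log(2M)+5\le9\log(2M)$. This proves Theorem 2. ∎

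### Proof of Corollary 2.1

Given a variance bound $V$, a median of means of $O(V\epsilon^{-2}\log(1/\delta'))$ samples has error at most $\epsilon/2$ with probability at least $1-\delta'$. Each feature is $2\pi$-periodic and $1$-Lipschitz in each rotation angle. Rounding every angle to a grid of $\lceil2\pi p/\epsilon\rceil$ equally spaced points therefore changes it by at most $\epsilon/2$. Use the estimate at the rounded parameters, and take a union bound over all grid points and windows. ∎

### Proof of Theorem 3

If $M$ is below a fixed constant, let $\mathcal T_g$ contain all non-identity strings and use (1). We may therefore assume that $M$ is large. By convexity, we may also assume that $\sigma=|\psi\rangle\langle\psi|$ is pure.

#### Construction of the sets

Put
$$L=\lfloor\tfrac18\log M\rfloor,\quad m=2^{5L},\quad R=\lfloor M/(mL)\rfloor,\quad N=RmL,\quad \ell_0=\lceil2\log L\rceil .$$
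Then $4^L\le R\le2^{8L+8}$ and $0\le M-N\le M/L$. Divide the sites $1,\dots,N$ into $R$ consecutive *chunks*, and each chunk into $m$ consecutive *cells* of $L$ sites. Let $c(g)$ be the index of the chunk containing $g$. Since $N\le k$,
$$[g,N]\subseteq W_g\qquad(1\le g\le N). \tag{S2}$$

A *pattern* is a non-identity Pauli string $Q$ on $L$ qubits. Let $Q_{c,i}$ be its copy on the $i$-th cell of chunk $c$. For an $n$-qubit Pauli string $P$, define
$$b_{c,Q}(P)=\frac1m\sum_{i=1}^m\chi(P,Q_{c,i}),$$
where $\chi$ is $1$ for commuting strings and $-1$ for anticommuting strings. We say that $P$ *passes* chunk $c$ if $|b_{c,Q}(P)|\le4^{-L}$ for all patterns $Q$. This depends only on the letters of $P$ in that chunk. Let $\operatorname{last}(P)$ be the largest index of a chunk that $P$ fails, or $0$ if there is none.

For $g\le N$, let $\mathcal T_g$ be the set of non-identity strings on $W_g$ that pass every chunk after $c(g)$. For $N<g\le M$, let it be the set of all non-identity strings on $W_g$.

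For a uniformly random string on $W_g$ and $c>c(g)$, the $m$ signs in $b_{c,Q}$ are independent and uniform, by (S2). By Hoeffding's inequality, the probability of failing some such chunk is at most
$$R\,4^L\cdot2\exp(-m\,16^{-L}/2)\le2^{10L+9}\exp(-2^{L-1})=o(1).$$
Thus $|\mathcal T_g|=(1-o(1))4^k$.

We must bound $\sum_g a_g^2$, where
$$a_g=\Big(2^{-k}\sum_{P\in\mathcal T_g}\langle P\rangle_\psi^2\Big)^{1/2}\in[0,1].$$
Define the Hermitian operator $A_g=(2^ka_g)^{-1}\sum_{P\in\mathcal T_g}\langle P\rangle_\psi P$ on $W_g$, with $A_g=0$ if $a_g=0$. Then
$$\|A_g\|\le\|A_g\|_2\le1,\qquad\langle A_g\rangle_\psi=a_g.$$

Call $\ell\ge1$ *admissible* for $g\le N$ if $g-\ell$ lies in the same cell as $g$. In that case, let $\mathcal G_{g,\ell}$ be the set of $n$-qubit strings that are trivial on the *gap* $[g-\ell,g)$ and pass every chunk after $c(g)$. For a vector $\phi$, define
$$e_{g,\ell}(\phi)=\Big(2^{\ell-n}\sum_{P\in\mathcal G_{g,\ell}}\langle P\rangle_\phi^2\Big)^{1/2}.$$

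We record two properties. First, let $H$ be a complex linear combination of strings in $\mathcal G_{g,\ell}$, regarded as an operator on the $n-\ell$ qubits outside the gap. Cauchy–Schwarz gives
$$|\langle H\rangle_\phi|\le\|H\|_2\;e_{g,\ell}(\phi). \tag{S3}$$
Second, if $E$ is a projector acting on the chunks before $c(g)$, then
$$e_{g,\ell}(E\phi)\le e_{g,\ell}(\phi). \tag{S4}$$
Indeed, $2^{-\ell/2}e_{g,\ell}(\phi)$ is the Hilbert–Schmidt norm of the orthogonal projection of $|\phi\rangle\langle\phi|$ onto the span of $\mathcal G_{g,\ell}$. Membership in $\mathcal G_{g,\ell}$ does not depend on the letters before chunk $c(g)$. So this projection commutes with the contraction $H\mapsto EHE$.

Finally, let $\Xi(P)=2^{-n}\langle P\rangle_\psi^2$. Since $\psi$ is pure, this is a probability distribution on the $n$-qubit strings, known as the characteristic distribution (Gross, Nezami, and Walter 2021).

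#### Long gaps

**Lemma S2.** *All but at most $8N/L$ sites $g\le N$ satisfy $e_{g,\ell}(\psi)\le2^{-\ell/4}$ for every admissible $\ell>\ell_0$.*

*Proof.* Fix $\ell<L$ and a string $P$. We count the sites $g$ for which $\ell$ is admissible and $P\in\mathcal G_{g,\ell}$. Every such site has $c(g)\ge\operatorname{last}(P)$. The chunk $\operatorname{last}(P)$, if it exists, contains $N/R\le4^{-L}N$ sites.

Consider a later chunk $c$, and fix the position of $g$ within its cell. The indicator that $P$ is trivial on the gap is the average of $\chi(P,Q)$ over the $4^\ell$ strings $Q$ on the gap. Since $P$ passes chunk $c$, the fraction of its cells in which this happens is at most $4^{-\ell}+4^{-L}$.

The total count is therefore at most $3N4^{-\ell}$. Averaging over $P\sim\Xi$ gives
$$\sum_g e_{g,\ell}(\psi)^2=2^\ell\sum_g\Xi(\mathcal G_{g,\ell})\le3N2^{-\ell}.$$
Hence at most $3N2^{-\ell/2}$ sites have $e_{g,\ell}(\psi)>2^{-\ell/4}$. The sum over $\ell>\ell_0$ is at most $8N/L$. ∎

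#### Counting the windows that begin in one cell

The next proof removes large spectral components one window at a time, in the spirit of the noncommutative stopping times of Cuculescu (1971).

**Lemma S3.** *Let $\|\phi\|\le1$ and $0<\eta\le1$, and let $\lambda\ge8\log(1/\eta)+28$ be an integer. Let $\Lambda$ be a set of sites in one cell. Suppose that every $g\in\Lambda$ satisfies*
$$|\langle A_g\rangle_\phi|\ge\eta,\qquad e_{g,\ell}(\phi)\le2^{1-\ell/4}\ \text{ for all admissible }\ell\ge\lambda .$$
*Then $|\Lambda|\le3\lambda/\eta$.*

*Proof.* Let $g_1<g_2<\cdots$ be the elements of $\Lambda$ in one residue class modulo $\lambda$. It suffices to show that there are at most $3/\eta$ of them.

Put $\theta=\eta/3$ and $\phi_0=\phi$. Given $\phi_{i-1}$, let $\Pi_i$ be the spectral projector of $\operatorname{Tr}_{W_{g_i}}|\phi_{i-1}\rangle\langle\phi_{i-1}|$ for the eigenvalues above $\theta^2$. It acts on the complement of $W_{g_i}$, where its rank is at most $\theta^{-2}$. Thus $\|\Pi_i\|_2\le1/\theta$. Set
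$$\phi_i=(\mathbb I-\Pi_i)\phi_{i-1},\qquad p_i=\|\Pi_i\phi_{i-1}\|^2=\|\phi_{i-1}\|^2-\|\phi_i\|^2 .$$
Then $\sum_ip_i\le1$, so it is enough to prove that each $p_i\ge\eta/3$.

Fix $i$ and write $A=A_{g_i}$. By the Schmidt decomposition, the marginal of $\phi_i$ on $W_{g_i}$ has eigenvalues at most $\theta^2$ and trace at most $1$. Its Hilbert–Schmidt norm is therefore at most $\theta$. Since $\Pi_i$ commutes with $A$,
$$|\langle A\rangle_{\phi_{i-1}}|\le|\langle A\rangle_{\Pi_i\phi_{i-1}}|+|\langle A\rangle_{\phi_i}|\le p_i+\theta. \tag{S5}$$

Next we show that the earlier projections hardly change $\langle A\rangle$. Let $j<i$, $\ell=g_i-g_j$, and $V=(\mathbb I-\Pi_{j-1})\cdots(\mathbb I-\Pi_1)$. Then
$$\langle A\rangle_{\phi_{j-1}}-\langle A\rangle_{\phi_j}=\langle H\rangle_\phi,\qquad H=V^\dagger\big(\Pi_jA+(\mathbb I-\Pi_j)A\Pi_j\big)V.$$
By (S2), the projectors $\Pi_1,\dots,\Pi_j$ act trivially on $[g_j,N]$. So every string in $H$ agrees on $[g_j,N]$ with a string in $A$, and hence belongs to $\mathcal G_{g_i,\ell}$.

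To bound $\|H\|_2$, we use a general fact. If $F$ acts on a set $S$ of qubits and $G$ acts on $S'$, then the norm of $FG$ on $S\cup S'$ satisfies $\|FG\|_2\le\|F\|_2\|G\|_2$. This is Cauchy–Schwarz applied to
$$(FG)_{xyz,\,x'y'z'}=\sum_wF_{xy,\,x'w}\,G_{wz,\,y'z'},$$
where $y,y',w$ index $S\cap S'$. The complement of $W_{g_j}$ and the window $W_{g_i}$ together cover exactly the qubits outside the gap $[g_j,g_i)$. Thus $\Pi_jA$ and $A\Pi_j$ have Hilbert–Schmidt norm at most $1/\theta$ on those qubits. The other factors in $H$ are contractions on the same qubits, so $\|H\|_2\le2/\theta$.

The numbers $g_i-g_j$ are distinct positive multiples of $\lambda$. Summing (S3) over $j<i$ gives
$$|\langle A\rangle_\phi-\langle A\rangle_{\phi_{i-1}}|\le\frac2\theta\sum_{h\ge1}2^{1-h\lambda/4}\le\frac{24}{\eta}\,2^{-\lambda/4}\le\frac\eta3 .$$
With (S5), we obtain $\eta\le p_i+2\eta/3$, as required. ∎

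#### Short gaps

Lemmas S2 and S3 alone force $\lambda>\ell_0$, which would lose a factor $\log\log M$. The following lemma removes this loss. It replaces $\psi$ by a vector whose short marginals are highly mixed, with little change in the expectations of the $A_g$.

**Lemma S4.** *There are projectors $E_c$, each acting on the chunks before $c$, such that all but $O(N/L)$ sites $g\le N$ satisfy the following, where $\phi=E_{c(g)}\psi$:*

*(a) $e_{g,\ell}(\phi)^2\le2^{1-\ell}$ for every admissible $\ell\le\ell_0$;*

*(b) $|\langle A_g\rangle_\phi-a_g|\le2/\ell_0$.*

*Proof.* **Step 1: the projectors.** Let $Q^1,\dots,Q^K$ be the patterns whose support lies in an interval of at most $\ell_0$ sites. Then $K\le L4^{\ell_0}$. Put
$$t=KL,\qquad d_f=tK+f\quad(1\le f\le K),\qquad D=t\,d_K.$$
All these numbers are $L^{O(1)}$. The numbers $jd_f=jtK+jf$, for $1\le j\le t$ and $1\le f\le K$, are distinct, because $1\le jf\le tK$.

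The *measurement $(c,f)$* jointly measures the commuting observables $Q^f_{c,1},\dots,Q^f_{c,m}$. We record its outcome as a unit vector $v\in\{\pm m^{-1/2}\}^m$. Let $\Gamma_{c,f}$ be the mean of $vv^{\mathsf T}$ in the state $\psi$. This matrix is positive semidefinite and has trace $1$. Call $v$ *active* if $v^{\mathsf T}\Gamma_{c,f}v>t^{-2}$, and let $F_{c,f}$ project onto the active outcomes. For $c>D$, define
$$E_c=\prod_{f=1}^K\prod_{j=1}^t\big(\mathbb I-F_{c-jd_f,\,f}\big).$$
The factors act on distinct chunks, so $E_c$ is a projector. For $c\le D$, put $E_c=\mathbb I$ and count all sites of the chunk as exceptions. There are at most $N/L$ such sites, because $R\ge4^L$.

**Step 2: proof of (a).** Fix $c>D$ and $f$. Let $p(v)$ and $w(v)$ be the squared norms of the components of $\psi$ and $E_c\psi$ with outcome $v$ in the measurement $(c,f)$. Since $E_c$ commutes with this measurement, $w(v)\le p(v)$. The vector $\mu_{c,f}=\sum_vw(v)v$ satisfies
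$$\|\mu_{c,f}\|^2=\frac1m\sum_{i=1}^m\langle Q^f_{c,i}\rangle_{E_c\psi}^2 .$$
The inactive outcomes contribute to $\mu_{c,f}$ a vector of squared norm at most
$$\sum_{v\text{ inactive}}p(v)\sum_{v'}p(v')\,|v\cdot v'|\le\sum_{v\text{ inactive}}p(v)\,(v^{\mathsf T}\Gamma_{c,f}v)^{1/2}\le\frac1t.$$
The active outcomes contribute a vector of norm at most $\alpha_{c,f}:=\langle F_{c,f}E_c\rangle_\psi\le1$. Hence $\|\mu_{c,f}\|^2\le2/t+2\alpha_{c,f}$.

For fixed $f$, perform the measurements $(c,f)$ on all chunks of $\psi$ at once. Then $\alpha_{c,f}$ is at most the probability that chunk $c$ is active while the chunks $c-d_f,\dots,c-td_f$ are inactive. Two indices with this property that are congruent modulo $d_f$ differ by more than $td_f$. Therefore
$$\sum_{c>D}\alpha_{c,f}\le R/t+d_f\le2R/t,\qquad\text{and so}\qquad \sum_{c>D}\sum_f\|\mu_{c,f}\|^2\le\frac{6KR}{t}=\frac{6R}{L}.$$
By Markov's inequality, all cells $(c,i)$ with $c>D$, except for cells containing at most $6N/L$ sites in total, satisfy $\sum_f\langle Q^f_{c,i}\rangle^2_{E_c\psi}\le1$.

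Let $g$ lie in such a cell, and let $\ell\le\ell_0$ be admissible. Dropping the passing condition shows that $e_{g,\ell}(\phi)^2$ is at most the squared Hilbert–Schmidt norm of the marginal of $\phi$ outside the gap. By the Schmidt decomposition, this equals the same quantity for the marginal on the gap, which is
$$2^{-\ell}\sum_{Q\text{ on the gap}}\langle Q\rangle_\phi^2\le2^{-\ell}(1+1).$$
This proves (a).

**Step 3: coherence between similar outcomes is small.** Let
$$\beta_c=\Xi\{P:\ c-D\le\operatorname{last}(P)\le c\}.$$
Then $\sum_c\beta_c\le D+1$. So at most $(D+1)2^L\le R/L$ chunks have $\beta_c>2^{-L}$, and we count their sites as exceptions. We will prove (b) for every $g$ in a chunk $c>D$ with $\beta_c\le2^{-L}$. Write $A=A_g$.

Perform on $\psi$ the $Kt$ measurements that define $E_c$. They all act to the left of $W_g$. A joint outcome is a list $x=(x_1,\dots,x_{Kt})$ of unit vectors. Let $\Pi_x$ be its projector, $p(x)$ its probability, and $\rho_x$ the resulting normalized state on $W_g$. We ignore outcomes of probability zero. Call $x$ active if at least one of its components is active. Then
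$$a_g-\langle A\rangle_{E_c\psi}=\sum_{x\text{ active}}p(x)\operatorname{Tr}(A\rho_x). \tag{S6}$$

Write $x\sim y$ if $|x_h\cdot y_h|\ge1/(2t^2)$ for some $h$. Put $\kappa(x,y)=\operatorname{Tr}(A\rho_xA\rho_y)\in[0,1]$. We claim that
$$\sum_{x\sim y}p(x)p(y)\kappa(x,y)\le\xi:=8Kt^5\,2^{-L}. \tag{S7}$$

Consider the operator $B=\operatorname{Tr}_{W_g}(A|\psi\rangle\langle\psi|)$ on the complement of $W_g$. Arrange the amplitudes of $\psi$ in a matrix $\Psi$ whose columns are indexed by $W_g$. Then $B=\Psi A^{\mathsf T}\Psi^\dagger$ and $\Psi^\dagger\Pi_x\Psi=p(x)\rho_x^{\mathsf T}$. Consequently
$$\|\Pi_xB\Pi_y\|_2^2=p(x)p(y)\kappa(x,y),\qquad\|B\|_2\le1.$$

If the $h$-th measurement is $(c',f)$, define
$$\mathcal S_h(H)=\frac1m\sum_{i=1}^mQ^f_{c',i}\,H\,Q^f_{c',i}.$$
This map is diagonal in two orthogonal decompositions. It multiplies $\Pi_xB\Pi_y$ by $x_h\cdot y_h$, and it multiplies a Pauli string $P'$ by $b_{c',Q^f}(P')$.

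Let $\mathcal F$ be the set of strings on the complement of $W_g$ that fail a chunk with index in $[c-D,c)$. The component of $B$ in the span of $\mathcal F$ has squared norm
$$2^{k-n}\sum_{P'\in\mathcal F}\langle P'\otimes A\rangle_\psi^2\le2^{-n}\sum_{P'\in\mathcal F}\sum_{P\in\mathcal T_g}\langle P'\otimes P\rangle_\psi^2\le\beta_c .$$
The first inequality is Cauchy–Schwarz, since the squared Pauli coefficients of $A$ sum to at most $2^{-k}$. The second holds because $c-D\le\operatorname{last}(P'\otimes P)\le c$.

The multipliers of $\mathcal S_h$ have modulus at most $1$, and at most $4^{-L}$ on strings outside $\mathcal F$. Comparing the two decompositions gives
$$\sum_{x,y}(x_h\cdot y_h)^2\,p(x)p(y)\kappa(x,y)=\|\mathcal S_hB\|_2^2\le16^{-L}+\beta_c\le2\cdot2^{-L}.$$
Summing over the $Kt$ values of $h$ proves (S7).

**Step 4: proof of (b).** We first show that any list of $2Kt^3$ active outcomes has two entries related by $\sim$. Suppose not. Then $2t^2$ entries are active in the same component. Their vectors $v_i$ in that component have pairwise inner products of modulus below $1/(2t^2)$, so their Gram matrix has norm at most $2$. With $\Gamma$ the matrix of that measurement, we get the contradiction
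$$2<\sum_iv_i^{\mathsf T}\Gamma v_i\le\Big\|\sum_iv_iv_i^{\mathsf T}\Big\|\le2.$$

Put $q=3\ell_0^4$ and $r=(2Kt^3+q)^q=2^{O(\log^5L)}$. By the Ramsey bound of Erdős and Szekeres (1935), a graph on $(u+q)^q$ vertices has an independent set of size $u$ or a clique of size $q$. So every list of $r$ active outcomes has $q$ pairwise related entries.

We also need the following inequality for a state $\omega$ on $W_g$ with eigenvalues $\omega_i$. In its eigenbasis,
$$(\operatorname{Tr}A\omega)^4\le\Big(\sum_i\omega_iA_{ii}^2\Big)^2\le\sum_iA_{ii}^2\cdot\sum_i\omega_i^2A_{ii}^2\le\operatorname{Tr}(A\omega A\omega). \tag{S8}$$

Let $S_+$ be the set of active outcomes with $\operatorname{Tr}A\rho_x\ge1/\ell_0$. We claim that every list of $r$ elements of $S_+$ has two entries $x\sim y$, in different positions, with $\kappa(x,y)>1/q$. Otherwise, take $q$ pairwise related entries and let $\omega$ be the average of their states. Then (S8) gives $\ell_0^{-4}\le\operatorname{Tr}(A\omega A\omega)\le2/q$, which contradicts the choice of $q$.

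If $p(S_+)>0$, draw the $r$ entries independently from $p$ conditioned on $S_+$. By (S7), a given pair of positions has the above property with probability at most $q\xi/p(S_+)^2$. Some pair always has it, so a union bound gives
$$p(S_+)\le r\sqrt{q\xi}=2^{O(\log^5L)}\,2^{-L/2}\le\frac1{2\ell_0}$$
for large $L$. The same bound holds for the set $S_-$ of active outcomes with $\operatorname{Tr}A\rho_x\le-1/\ell_0$. The right side of (S6) thus has modulus at most $1/\ell_0+p(S_+)+p(S_-)\le2/\ell_0$. This proves (b). ∎

#### Conclusion

Discard the exceptions of Lemmas S2 and S4, and the sites $N<g\le M$. Since $a_g\le1$, they contribute $O(M/L)$ to $\sum_ga_g^2$.

Fix a cell in chunk $c$, and let $\nu(\eta)$ be the number of its remaining sites with $a_g\ge\eta$. We bound $\nu(\eta)$ in two ranges.

(i) Suppose that $\eta\ge4/\ell_0$, and take $\phi=E_c\psi$. By Lemma S4(b), the sites being counted have $\langle A_g\rangle_\phi\ge\eta/2$. They also satisfy $e_{g,\ell}(\phi)\le2^{1-\ell/4}$ for every admissible $\ell$. For $\ell\le\ell_0$ this follows from Lemma S4(a), and for $\ell>\ell_0$ from Lemma S2 and (S4). Lemma S3, applied with $\eta/2$, gives
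$$\nu(\eta)=O\big(\eta^{-1}\log(2/\eta)\big).$$

(ii) Suppose that $\eta<4/\ell_0$, and take $\phi=\psi$ and $\lambda=\ell_0+\lceil8\log(1/\eta)\rceil+28$. Lemmas S2 and S3 give
$$\nu(\eta)=O\big(\eta^{-1}(\ell_0+\log(2/\eta))\big).$$

Group the values $a_g$ dyadically. The remaining sites of the cell contribute at most
$$\sum_{j\ge1}4^{1-j}\,\nu(2^{-j})=O\Big(\sum_{j\ge1}j2^{-j}+\ell_0\sum_{j:\,2^{-j}<4/\ell_0}2^{-j}\Big)=O(1).$$
There are $N/L$ cells. Hence $\sum_{g\le M}a_g^2=O(M/L)=O(M/\log(2M))$, which is (2). ∎

### Proof of Corollary 3.1

Let $\pi$ be the distribution that chooses $g\le M$ uniformly and then $P\in\mathcal T_g$ uniformly. By Theorem 3, every state $\sigma$ satisfies
$$\mathbb E_{\pi}\,[\operatorname{Tr}(\sigma P)]^2\le\Delta:=\frac{2C}{2^k\log(2M)}. \tag{S9}$$
An independent set of the graph is a commuting set of strings, so it has a common eigenvector. By (S9), its $\pi$-measure is at most $\Delta$. The fractional chromatic number is therefore at least $1/\Delta$.

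Conversely, the strings that are diagonal in an SBS measurement basis form a random independent set. A random Clifford basis in dimension $d$ diagonalizes a given non-identity string with probability $1/(d+1)$. So a string on $W_g$ belongs to the set with probability at least
$$\frac1{2s-1}\prod_{j\subseteq W_g}\frac1{d_j+1}\ge\frac{1}{36\cdot2^k\log(2M)},$$
by the estimates in the proof of Theorem 2. This gives the upper bound. ∎

### Proof of Theorem 4

The upper bound follows from Theorem 2 and the median of means.

For the lower bound, we insert (S9) into the usual comparison with the maximally mixed state (Chen et al. 2021; Chen, Gong, and Ye 2024). For $(g,P)$ in the support of $\pi$, consider
$$\rho_0=2^{-n}\mathbb I,\qquad\rho_P=2^{-n}(\mathbb I+3\epsilon P).$$
Let $p_0$ and $p_P$ be the corresponding laws of the measurement record. For a Clifford circuit with $U^\dagger X^{\otimes k}U=P$, the feature $o_g$ equals $0$ on $\rho_0$ and $3\epsilon$ on $\rho_P$. A sliding shadow therefore distinguishes $p_0$ from $p_P$ with both error probabilities at most $\delta$.

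The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}(p_0\|p_P)}$ (Bretagnolle and Huber 1979). Since $\delta\le1/8$,
$$\mathrm{KL}(p_0\|p_P)\ge\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta . \tag{S10}$$

Let $\sigma_i$ be the POVM element observed in round $i$, normalized to have trace $1$. For a continuous POVM, use its normalized density. Given the past, the likelihood ratio of this outcome under $\rho_P$ and $\rho_0$ is $1+u_i$, where $u_i=3\epsilon\operatorname{Tr}(\sigma_iP)$. Under $p_0$, the conditional mean of $u_i$ is zero, and $|u_i|\le1/2$. Since $-\ln(1+u)\le-u+u^2$ in this range,
$$\mathrm{KL}(p_0\|p_P)\le9\epsilon^2\sum_{i=1}^T\mathbb E_{p_0}[\operatorname{Tr}(\sigma_iP)]^2 .$$
The law $p_0$ does not depend on $(g,P)$. Averaging over $\pi$ and using (S9) and (S10), we obtain
$$T\ge\frac{\ln(1/\delta)}{27\,\epsilon^2\Delta}=\Omega\!\left(\frac{2^k\log(2M)\log(1/\delta)}{\epsilon^2}\right). \qquad ∎$$

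### Proof of Proposition 5

Windows whose starting points agree modulo $k$ are disjoint, so their features can be measured on the same copy. There are $M$ such classes. Spending $O(\epsilon^{-2}\log(1/\delta))$ copies on each gives the upper bound, by Hoeffding's inequality.

For the lower bound, choose $U$ with $U^\dagger X^{\otimes k}U=Z\otimes X^{\otimes(k-1)}$, a string of the kind used by Fendley (2019). Its translates $P_1,\dots,P_M$ anticommute pairwise. Thus $(\sum_gw_gP_g)^2=\|w\|^2\,\mathbb I$ for every real vector $w$, which implies $\sum_g[\operatorname{Tr}(\sigma P_g)]^2\le1$ for every state $\sigma$. The proof of Theorem 4 now applies with $\pi$ uniform on these translates and $\Delta=1/M$. ∎
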